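# Sparse precision priors for mixed-type outcomes generate their own latent factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spike-and-slab prior on the latent precision matrix of $q$ binary and continuous outcomes when the latent variances are held fixed, as identifiability requires for binary outcomes. The constraint turns the diagonal of the precision matrix into a global function of its off-diagonal entries, and we show that this causes a sharp phase transition. Up to an explicit critical mean degree, any $o(q)$ principal components explain a vanishing share of the latent variance. Above it, the share converges to a positive constant, although the underlying graph still has bounded mean degree. This entire share is carried by $o(\sqrt q)$ components, and no single component carries a positive part of it. For binary outcomes, the share grows linearly past the threshold, and the transition is visible in the observed correlations. The proofs rest on a sign-averaging inequality that holds on every finite graph.

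## 1 Introduction

Joint models for many outcomes usually describe residual dependence in one of two ways. Factor models attribute it to a few unobserved variables acting on all outcomes at once. Graphical models attribute it to a sparse network of direct interactions. The distinction matters scientifically: in ecology, the first suggests unmeasured features of the habitat, while the second suggests competition or facilitation between species.

The `mixed-mSSL` model of Ghosh and Deshpande (2025) takes the second view. Specifically, it introduces a latent vector $\boldsymbol z\sim\mathcal N_q(\boldsymbol B^\top\boldsymbol x,\Omega^{-1})$, observes some coordinates exactly, and observes only the signs of the others. The model makes two demands on $\Omega$. Its off-diagonal entries receive spike-and-slab priors, and each binary coordinate must satisfy $(\Omega^{-1})_{kk}=1$. These demands are stated separately, and they concern different matrices. We ask how they interact: *what does a covariance matrix drawn from the spike-and-slab prior look like once its variances are fixed?*

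The answer is simplest when all outcomes are binary. Let $d$ be the expected number of slab entries per row and let $\xi_1$ be the slab penalty. As $q\to\infty$, we prove the following.

- **A sharp threshold:** A vanishing proportion of the principal components explains a positive proportion $c$ of the variance if and only if
$$d\int_0^1 2s\exp\{-\xi_1s/(1-s^2)\}\,\mathrm ds>1.$$
- **Few factors:** The proportion $c$ is already attained by $o(\sqrt q)$ components.
- **No dominant factor:** Each single component explains a vanishing proportion. Above the threshold, the largest eigenvalue of $\Omega^{-1}$ therefore satisfies $\sqrt q\ll\lambda_1\ll q$.

Thus a prior that specifies only a sparse network can generate factor structure on its own.

Sparse inverse correlation matrices have been used before in multivariate probit models (Talhouk et al., 2012). Carter and Rossell (2026) examine how positive-definite truncation distorts element-wise priors, in a setting where the diagonal is fixed or drawn independently. The closest precedent for our results comes from physics. Our covariance matrix is the correlation matrix of a vector spin glass with infinitely many components. For that model, a "generalized Bose–Einstein condensation" was predicted by non-rigorous and numerical methods, both on complete graphs (Hastings, 2000; Aspelmeier and Moore, 2004) and on sparse graphs (Braun and Aspelmeier, 2006; see also Javanmard et al., 2016). To our knowledge, we give the first proof of this condensation on a sparse random graph and the first $o(\sqrt q)$ bound on the number of components that carry it.

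Section 2 defines the constrained prior. Section 3 states our results, whose proofs are collected in the Supplementary Materials. Section 4 draws two consequences for `mixed-mSSL`, and Section 5 describes what remains open.

## 2 Modeling Sparse Latent Dependence

Write $\Omega=D+A$, where $D$ is diagonal and $A$ is symmetric with zero diagonal. We identify diagonal matrices with vectors and write $\Sigma=\Omega^{-1}=(\sigma_{kl})$. Fixing the variances leaves $A$ completely free.

**Lemma 1 (Diagonal completion).** *For every $A$ and every $w\in(0,\infty)^q$, exactly one $D$ makes $D+A$ positive definite with $\sigma_{kk}=w_k$ for all $k$. The resulting matrix $\Omega(A,w)$ is a smooth function of $(A,w)$.*

Lemma 1 is a known instance of the mixed parametrization of an exponential family. See Zwiernik (2023) for a general theory and Archakov and Hansen (2021) for an analogue using the matrix logarithm. We include a short proof in Section A.1.

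When the graph of $A$ is a forest, the completion is explicit. Let $\rho:\mathbb R\to(-1,1)$ be the inverse of $s\mapsto s/(1-s^2)$, and define
$$\psi(b)=b\rho(b)=\frac{\sqrt{1+4b^2}-1}{2},\qquad h_k(w)=\frac1{w_k}\Big\{1+\sum_{l\ne k}\psi\big(|A_{kl}|\sqrt{w_kw_l}\big)\Big\}.\tag{1}$$
On a forest, adjacent coordinates have absolute correlation $\rho(|A_{kl}|\sqrt{w_kw_l})$, and $D=h(w)$. The matrix $h(w)+A$ is a weighted version of the Bethe Hessian of Saade et al. (2014).

### 2.1 Prior specification

We draw the entries $A_{kl}$, $k<l$, independently from the $\mathrm{Laplace}(\xi_1)$ slab with probability $\eta$ and from the $\mathrm{Laplace}(\xi_0)$ spike otherwise. Independently, we draw variances $\tau_1,\dots,\tau_q$, with $\tau_k=1$ for binary outcomes. We then set
$$\Omega=\Omega(A,\tau).$$
No truncation is needed, so $\eta$ is exactly the prior probability of a slab entry.

This construction involves a choice. The prior density of Ghosh and Deshpande (2025) is defined on the whole positive definite cone, in which their constraint has measure zero. We impose the constraint in a way that preserves the independent spike-and-slab law of $A$. Since the diagonal is no longer free, the prior on $\tau$ replaces their exponential prior on it.

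## 3 Theoretical Results

We let $q\to\infty$ under the following assumptions.

- **(P1)** The $\tau_k$ are i.i.d. from a distribution $\nu$ on $[\underline\tau,\bar\tau]\subset(0,\infty)$ with mean $\mu$.
- **(P2)** The slab penalty $\xi_1$ is fixed, and $q\eta\to d\in(0,\infty)$.
- **(P3)** The spike penalty satisfies $\xi_0^2/q\to\infty$.

In (P1), binary outcomes contribute an atom at one. If all outcomes are binary, or the continuous ones also have unit residual variance, then $\nu=\delta_1$. The scaling of $\eta$ in (P2) is that of the default $\mathrm{Beta}(1,q)$ hyperprior in `mixed-mSSL`. Assumption (P3) follows from Assumptions (B1) and (B3) of Ghosh and Deshpande (2025).

### 3.1 The diagonal of $\Omega$

Our analysis starts from the fact that, on average over the signs, cycles can only lower the diagonal.

**Lemma 2 (Sign averaging).** *Fix $w$ and the magnitudes $|A_{kl}|$, and give the entries above the diagonal independent uniform signs. Then $\Omega(A,w)$ satisfies, for all $k\ne l$,*
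$$\mathbb E[-A_{kl}\sigma_{kl}]\le\psi\big(|A_{kl}|\sqrt{w_kw_l}\big),\qquad \mathbb E[D_k]\le h_k(w).$$

We prove Lemma 2 in Section A.1. It requires neither sparsity nor a large $q$.

To describe the limit of $D$, let $T$ be a Galton–Watson tree with root $o$ and $\mathrm{Poisson}(d)$ offspring. Give its edges independent $\mathrm{Exponential}(\xi_1)$ weights $a_{kl}$ and its vertices independent marks $\tau_k\sim\nu$. Define $h$ on $T$ by (1), with $a_{kl}$ in place of $|A_{kl}|$. For real vertex labels $D$, set
$$\gamma_k(D)=\sup_u\Big\{2u_k-\sum_jD_ju_j^2+2\sum_{\text{edges }\{i,j\}}a_{ij}u_iu_j\Big\},\tag{2}$$
where $u$ ranges over finitely supported vectors. When $D$ is the diagonal of a precision matrix, $\gamma_k(D)$ is the variance left at $k$ after conditioning on all very distant coordinates.

A *field* assigns to each vertex $k$ a fixed measurable function of the marked tree rooted at $k$. We call a field $w$ *admissible* if $0<w\le\tau$, $\mathbb E[1/w_o]<\infty$, and $\gamma(h(w))=w$.

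**Proposition 1 (Local limit of the diagonal).** *Under (P1)–(P3), there is an almost surely unique admissible field $v$ such that*
$$\mathbb E\big[\{h_o(w)-h_o(v)\}(\tau_o-v_o)\big]\ge0\quad\text{for every admissible }w.\tag{3}$$
*The weighted graph of slab entries, labeled by $\tau$ and by the diagonal of $\Omega$, converges in the local weak sense to $T$ labeled by $\tau$ and $h(v)$.*

We prove Proposition 1 in Sections A.2 and A.3. It singles out the constant
$$c=\mathbb E[\tau_o-v_o]\in[0,\mu),$$
which is the average variance that can be predicted from arbitrarily distant parts of the network.

### 3.2 Number and strength of the factors

Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $\Sigma$, and define
$$L_q(r)=\frac1q\sum_{i\le r}\lambda_i .$$
When $\nu=\delta_1$, this is the proportion of variance explained by the first $r$ principal components.

**Theorem 1 (Factor structure of the prior).** *Under (P1)–(P3), the following limits hold in probability.*

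1. *$\lambda_1/q\to0$.*
2. *$L_q(r_q)\to c$ whenever $r_q=o(q)$ and $\liminf r_q/\sqrt q>0$.*

*Consequently, $L_q(r_q)\to c$ for some deterministic sequence $r_q=o(\sqrt q)$. If $c>0$, then $\lambda_1/\sqrt q\to\infty$ in probability.*

The local limit alone would allow the variance $cq$ to sit on one component or to spread over $q/\log q$ of them. We exclude these possibilities in Sections A.4 and A.5 by perturbing the network, in the spirit of the cavity method. First, we attach a new vertex to two random outcomes. Its diagonal entry reveals their correlation, and Proposition 1 forces that correlation to vanish. Second, we measure how a correlation responds to a weak new edge. Lemma 2 bounds this response from above, and the bound would fail if part of the variance $cq$ were spread over $\sqrt q$ or more components.

It is useful to compare Theorem 1 with results for semidefinite programs. When $\nu=\delta_1$, the matrix $\Sigma$ maximizes $\log\det\Sigma-\operatorname{tr}(A\Sigma)$ over correlation matrices. Without the logarithm, this is the Max-Cut relaxation. Fan and Montanari (2017) and Musipatla et al. (2022) analyze the *value* of such relaxations on sparse random instances, and Bhardwaj and Narayanan (2026) study the ranks of optimal solutions.

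The relaxation always has a solution of rank below $\sqrt{2q}$ (Barvinok, 1995; Pataki, 1998), and Hastings (2000) obtained the same bound for the spin glass ground state. Those dimension counts do not apply to $\Sigma$, which has full rank. Theorem 1 shows that its factors nevertheless obey an asymptotically smaller bound.

### 3.3 The threshold

Let $a\sim\mathrm{Exponential}(\xi_1)$, and let $\kappa$ be the norm of the integral operator on $L^2(\nu)$ with kernel
$$(s,t)\mapsto d\,\mathbb E\big[\rho(a\sqrt{st})^2\big].\tag{4}$$
The ratio $d_*=d/\kappa$ depends only on $\xi_1$ and $\nu$. When $\nu=\delta_1$,
$$\frac1{d_*}=\mathbb E[\rho(a)^2]=\int_0^12s\exp\{-\xi_1s/(1-s^2)\}\,\mathrm ds .$$

**Theorem 2 (Sharp threshold).** *Under (P1)–(P3), $c>0$ if and only if $d>d_*$. If $\nu=\delta_1$, then $c\le\zeta$, where $\zeta$ is the largest solution of $\zeta=1-e^{-\kappa\zeta}$. In that case, $c\asymp d-d_*$ as $d\downarrow d_*$.*

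We prove Theorem 2 in Section A.6. The threshold has a graphical interpretation. Retain each slab edge with probability equal to the squared correlation it would produce in isolation. Factors appear exactly when the retained graph has a giant component. For $d\le d_*$ we have $v=\tau$, so the forest formula (1) is asymptotically correct even if the slab graph has many long cycles.

## 4 Consequences for `mixed-mSSL`

Under the default hyperprior, both phases keep positive probability.

**Corollary 1 (Default hyperprior).** *Assume (P1) and (P3), fix $\xi_1$, and let $\eta\sim\mathrm{Beta}(1,q)$. Then $L_q(\lceil\sqrt q\rceil)$ converges in distribution to a random variable that is positive with probability $e^{-d_*}$.*

For binary outcomes, this probability approaches $1/e$ as the slab becomes diffuse. At $\xi_1=1.37$, the default for the Finnish bird data of Ghosh and Deshpande (2025), numerical integration gives $d_*\approx4.3$ and a probability of about $0.013$. These are limiting values, and we make no claim about their accuracy at $q=50$.

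The transition also survives thresholding.

**Corollary 2 (Observed correlations).** *Suppose that all outcomes are binary and $\boldsymbol B^\top\boldsymbol x=0$. Define $L_q^{\mathrm{obs}}$ from the correlation matrix of the observed outcomes given $\Omega$. Then, for every $r$,*
$$\tfrac2\pi L_q(r)\le L_q^{\mathrm{obs}}(r)\le L_q(r).$$

We prove both corollaries in Section A.7.

## 5 Discussion

We showed that fixing the latent variances can change the character of a sparse precision prior. Past an explicit mean degree, a diverging but $o(\sqrt q)$ number of components explains a fixed share of the variance. A few large residual eigenvalues therefore need not indicate omitted common causes.

In this phase, $\lambda_{\min}(\Omega)=o_P(q^{-1/2})$, so typical draws lie far outside the bounded-spectrum classes used in posterior contraction theory. The analysis of Ghosh and Deshpande (2025) does not reach this regime, since it takes $q\eta\to0$ and truncates the spectrum.

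Several questions remain open. Hastings (2000) and Aspelmeier and Moore (2004) predict about $q^{2/5}$ factors on the complete graph. That order is compatible with Theorem 1, but our argument does not identify an exponent. We have also not treated spikes with $\xi_0^2\asymp q$, or the prior obtained by reweighting ours by $\exp(-\xi_1\operatorname{tr}\Omega)$, under which the signs are dependent.

# Supplementary Materials

## A Proofs

We write $\|\cdot\|$ for the operator norm, $E_{kl}=e_ke_l^\top+e_le_k^\top$, and $\|X\|_\Sigma^2=\operatorname{tr}(\Sigma X\Sigma X)$. For symmetric $X$, the quantity $\operatorname{tr}(XPXQ)$ is non-negative and non-decreasing in each of $P,Q\succeq0$. Constants in $O(\cdot)$ depend only on $\bar\tau$.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The function $D\mapsto\sum_kw_kD_k-\log\det(D+A)$ is strictly convex on $\{D+A\succ0\}$ and diverges at the boundary. By Hadamard's inequality, it is at least $\sum_k(w_kD_k-\log D_k)$, so it also diverges at infinity. It therefore has exactly one stationary point, and stationarity means $\sigma_{kk}=w_k$ for all $k$. Its Hessian is the entrywise product $\Sigma\circ\Sigma\succ0$, so the implicit function theorem gives smoothness. ∎

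Now move $A$ in a direction $\Delta$ with $w$ fixed. Then $\dot\Omega=\Delta+\dot D$, and $\dot\Sigma=-\Sigma\dot\Omega\Sigma$ has zero diagonal. Hence $\dot\Omega$ is orthogonal to all diagonal matrices in the inner product of $\|\cdot\|_\Sigma$. It follows that
$$-\operatorname{tr}(\Delta\dot\Sigma)=\|\dot\Omega\|_\Sigma^2=\min_{\Lambda\text{ diagonal}}\|\Delta+\Lambda\|_\Sigma^2 .$$
In particular, the response of a covariance to its own precision entry is
$$\chi_{kl}:=-\frac{\partial\sigma_{kl}}{\partial A_{kl}}=\frac12\min_\Lambda\|E_{kl}+\Lambda\|_\Sigma^2\in[0,2w_kw_l].\tag{A1}$$

*Proof of Lemma 2.* By rescaling the coordinates, we may assume $w\equiv1$. Put $s=\sigma_{kl}$ and take $\Lambda=x(e_ke_k^\top+e_le_l^\top)$ in (A1). This gives
$$\chi_{kl}\le\frac12\min_x\big\{(1+s)^2(x+1)^2+(1-s)^2(x-1)^2\big\}=\frac{(1-s^2)^2}{1+s^2}=\frac1{(\rho^{-1})'(s)}.$$
Thus $\rho^{-1}(\sigma_{kl})$ is a 1-Lipschitz function of $A_{kl}$.

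The derivative $\rho'=(1-\rho^2)^2/(1+\rho^2)$ is even and decreases on $[0,\infty)$. So $\rho$ increases by at most $2\rho(b)$ over any interval of length $2b$. With $b=|A_{kl}|$ and the other entries fixed, the average of $-A_{kl}\sigma_{kl}$ over the sign of $A_{kl}$ is therefore
$$\frac b2\big\{\sigma_{kl}|_{A_{kl}=-b}-\sigma_{kl}|_{A_{kl}=b}\big\}\le b\rho(b).$$
The second claim follows from the identity $(\Omega\Sigma)_{kk}=1$, which reads
$$w_kD_k=1-\sum_lA_{kl}\sigma_{kl}.\tag{A2}$$
∎

We also need a standard self-concordance estimate (Nesterov and Nemirovskii, 1994).

**Lemma A1 (Stability).** *Let $w\le\bar\tau$ and $\Sigma=\Omega(A,w)^{-1}$. If $\Delta$ is symmetric with zero diagonal and $t=\|\Delta\|_\Sigma<1$, then*
$$(1-t)\,\Omega(A,w)\preceq\Omega(A+\Delta,w)\preceq(1-t)^{-1}\Omega(A,w).$$
*In particular, changing one entry of $A$ by $\delta$ changes every $\chi_{kl}$ and every entry of $(\Omega+\epsilon I)^{-1}$ by $O(|\delta|)$, uniformly in $\epsilon\ge0$.*

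*Proof.* Let $\Omega_s=\Omega(A+s\Delta,w)$ and $f(s)=\int_0^s\|\Delta\|_{\Sigma_x}\,\mathrm dx$. Since $\|\dot\Omega_s\|_{\Sigma_s}\le f'(s)$, we have $-f'\Omega_s\preceq\dot\Omega_s\preceq f'\Omega_s$. Integrating gives $e^{-f}\Omega_0\preceq\Omega_s\preceq e^f\Omega_0$. This implies $f'\le te^f$, so $e^{-f(1)}\ge1-t$.

The last claim follows from (A1) and $\|E_{kl}\|_\Sigma\le2\bar\tau$, because all the quantities involved are bounded in terms of $\bar\tau$. ∎

### A.2 Local limits

We first show that on a tree, $\gamma(D)$ determines $D$.

**Lemma A2.** *If $\gamma_k(D)<\infty$ at every vertex of $T$, then $\gamma_k(D)\ge1/D_k>0$ and $D=h(\gamma(D))$.*

*Proof.* Rescaling $u$ in (2) shows that the quadratic form $\sum D_ju_j^2-2\sum a_{ij}u_iu_j$ is at least $u_k^2/\gamma_k(D)$ for every $k$. It is therefore positive definite on each finite subtree $U$, and $u=e_k$ gives the first claim.

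The centered Gaussian on $U$ with this precision is Markov on a tree. Its density is the product of its univariate marginals times, for each edge, the bivariate marginal divided by the two univariate ones. Write $v_k^U$ for its variances and $s_{kl}$ for its edge correlations. Comparing coefficients gives
$$a_{kl}\sqrt{v_k^Uv_l^U}=\frac{s_{kl}}{1-s_{kl}^2},\qquad D_kv_k^U=1+\sum_{l\sim k,\ l\in U}\frac{s_{kl}^2}{1-s_{kl}^2}.$$
Finally, $v_k^U$ is the supremum (2) restricted to $U$, which increases to $\gamma_k(D)$ as $U\uparrow T$. ∎

Split $A=S+N$ into its slab and spike entries, and put $s_k=\sum_l|S_{kl}|$. For matrices with independent centered entries, Latała (2005) bounds the expected norm, up to a universal constant, by the largest root-mean-square row and column lengths plus the fourth root of the summed fourth moments. Applied to each triangle of $N$, this gives $\mathbb E\|N\|=O(\sqrt q/\xi_0)\to0$.

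Let $\mathcal G_q$ be the graph of $S$, with weights $|S_{kl}|$, marks $\tau_k$, and a uniformly random root $o$. Note that $\mathcal G_q$ does not record the signs. We use the following standard facts (see Aldous and Lyons, 2007, for local weak limits).

- Balls of fixed radius in $\mathcal G_q$ converge in total variation to those in $T$, and balls around independent roots are asymptotically independent.
- If we add vertex labels whose laws at $o$ are tight, local weak limits exist along subsequences.
- Every such limit satisfies the mass transport identity $\mathbb E\sum_kf(o,k)=\mathbb E\sum_kf(k,o)$ for non-negative functions $f$ of the doubly rooted labeled tree.

By mass transport, a property that holds almost surely at $o$ holds at every vertex. Mass transport also shows that, for integrable labels $D$, the labels $\mathbb E[D_k\mid T]$ form a field.

To transfer a field to $\mathcal G_q$, suppose that $0<w\le\tau$ and $\mathbb E[1/w_o]<\infty$. For integers $R\ge1/\underline\tau$, define
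$$1/w_o^R=\min\big\{R,\ \mathbb E[1/w_o\mid\text{ball of radius }R]\big\}.$$
Evaluate this function at each vertex $k$ of $\mathcal G_q$, using $\tau_k$ if the ball is not a tree. On $T$, martingale convergence gives $1/w_o^R\to1/w_o$ in $L^1$.

Letting $R=R_q\to\infty$ slowly enough, we obtain vectors $w^{(q)}$ that are functions of $\mathcal G_q$ and satisfy $1/R_q\le w^{(q)}\le\tau$. Moreover, $(\mathcal G_q,w^{(q)})\to(T,w)$, the variables $1/w_o^{(q)}$ are uniformly integrable, and $R_q\mathbb E\|N\|\to0$. For $w=\tau$, we have $w^{(q)}=\tau$.

**Lemma A3.** *Write $\Omega(A,w^{(q)})=D+A$ and $G^\epsilon=(D+A+\epsilon I)^{-1}$. Then $D_o$ and $h_o(w^{(q)})$ are uniformly integrable. Along any subsequence on which the labels $D$ converge, their limit, also denoted $D$, has the following properties.*

1. *$\gamma(D)\le w$.*
2. *$\mathbb E[D\mid T]\le h(w)$.*
3. *For $\epsilon>0$, the labels $G^\epsilon_{kk}$ converge jointly with $D$ to $\gamma_k(D+\epsilon)$.*

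*Proof.* We drop the superscript on $w^{(q)}$. By (A2),
$$0<D_k\le1/w_k+s_k\sqrt{\bar\tau/w_k}+R_q|(N\Sigma)_{kk}|.$$
Here $\sum_k|(N\Sigma)_{kk}|\le q\bar\tau\|N\|$, and every moment of $s_o$ is bounded. So $D_o$ is uniformly integrable. Since $\psi(b)\le b^2$, the same holds for $h_o$, and its spike terms have total mean at most $2\bar\tau q/\xi_0^2\to0$. Multiplying the inequality of Lemma 2 by a non-negative bounded continuous function of a ball and passing to the limit proves part 2.

On a ball that is a tree, we can change the signs of the coordinates so that every slab entry becomes $-|S_{ij}|$. Part 1 then follows from $2u_k-u^\top\Omega u\le w_k$ and $|u^\top Nu|\le\|N\|\|u\|_2^2$.

For part 3, let $\gamma_k^R$ be the supremum (2) over vectors supported in the $R$-ball at $k$ with entries in $[-R,R]$. It is continuous in the labels and increases to $\gamma_k$. Work on the event $\|N\|\le\epsilon/2$, and put $H=D+S+\epsilon I$. Then $H\succeq(\epsilon/2)I$ and $\|H^{-1}-G^\epsilon\|\le2\|N\|/\epsilon^2$.

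Let $U=\{k:D_k+s_k\le M\}$. The spectrum of $H_{UU}$ lies in $[\epsilon/2,M+\epsilon]$. So $H_{UU}^{-1}$ can be approximated in norm by polynomials of degree $R$ in $H_{UU}$, with an error depending only on $R$, $M$ and $\epsilon$. The $k$th column of such a polynomial is supported in the $R$-ball at $k$. If $k\in U$ and this ball is a tree, we obtain
$$(H_{UU}^{-1})_{kk}-o_R(1)\le\gamma_k^R(D+\epsilon)\le(H^{-1})_{kk}.$$
After padding with zeros, $H^{-1}-H_{UU}^{-1}$ is positive semidefinite with rank $|U^c|$ and norm at most $2/\epsilon$. Its trace is thus at most $2|U^c|/\epsilon$. Letting $q$, then $R$, then $M$ tend to infinity shows that $G^\epsilon_{oo}-\gamma_o^R(D+\epsilon)$ vanishes in probability. This proves part 3. ∎

### A.3 Proof of Proposition 1

Fix a subsequence along which the diagonal $D$ of $\Omega(A,\tau)$ converges. Let $w$ be admissible, and write $\hat D+A=\Omega(A,w^{(q)})$. Pass to a further subsequence along which $D$ and $\hat D$ converge jointly.

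**Identifying $\hat D$.** The map $\gamma$ is convex and non-increasing. Lemma A3 and Jensen's inequality give, in the limit,
$$w=\gamma(h(w))\le\gamma\big(\mathbb E[\hat D\mid T]\big)\le\mathbb E[\gamma(\hat D)\mid T]\le w.$$
Since $\gamma(\hat D)\le w$, this forces $\gamma(\hat D)=w$. By Lemma A2, $\hat D=h(w)$.

**Comparing $D$ with $\hat D$.** At finite $q$, put $\Delta=\hat D-D$. For $\epsilon\ge0$, the resolvent identity gives
$$J_\epsilon:=\sum_k\Delta_k(G^\epsilon_{kk}-\hat G^\epsilon_{kk})=\operatorname{tr}(\Delta G^\epsilon\Delta\hat G^\epsilon).$$
Hence $J_0\ge J_\epsilon\ge0$.

Let $U=\{k:\max(D_k,\hat D_k)+s_k<M\}$, and let $I_U$ be the coordinate projection onto $U$. If $\epsilon\le1$ and $\|N\|\le1$, both resolvents dominate $(M+2)^{-1}I_U$. In that case $J_\epsilon\ge(M+2)^{-2}\sum_{k\in U}\Delta_k^2$. Divide by $q$, take expectations, and let $q\to\infty$ and then $\epsilon\downarrow0$. With $\Delta=h(w)-D$, we get
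$$\mathbb E[\Delta_o(\tau_o-w_o)]\ \ge\ \mathbb E[\Delta_o(\gamma_o(D)-w_o)]\ \ge\ \frac{\mathbb E[\Delta_o^2\,\mathbb 1(o\in U)]}{(M+2)^2}.\tag{A3}$$
As $M$ is arbitrary, $D=h(w)$ whenever the left side is non-positive.

**Conclusion.** Set $v=\gamma(\mathbb E[D\mid T])$. Jensen's inequality gives $v\le\tau$. By Lemma A2, $v$ is admissible and $h(v)=\mathbb E[D\mid T]$. For $w=v$ the left side of (A3) is zero, so $D=h(v)$. For general $w$, the first inequality in (A3) is now exactly (3).

Suppose that another admissible $w$ also satisfies (3). Testing its inequality against $v$ makes the left side of (A3) non-positive. Then $h(w)=h(v)$, and applying $\gamma$ gives $w=v$. So $v$ is unique, and the limit does not depend on the subsequence. ∎

We record two consequences. Every integrable field is an $L^1$ limit of bounded continuous functions of balls. Hence $D_o$ and $G^\epsilon_{oo}$ are approximated in $L^1$ by such functions of $\mathcal G_q$. First, the diagonal asymptotically ignores the signs:
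$$\mathbb E\big|D_o-\mathbb E[D_o\mid\mathcal G_q,o]\big|\to0.\tag{A4}$$
Second, averages of such functions over the vertices concentrate. So $C^\epsilon:=\Sigma-G^\epsilon\succeq0$ satisfies, in probability,
$$q^{-1}\operatorname{tr}C^\epsilon\to c_\epsilon:=\mathbb E[\tau_o-\gamma_o(h(v)+\epsilon)],\qquad\text{and }c_\epsilon\downarrow c\text{ as }\epsilon\downarrow0.\tag{A5}$$

### A.4 Proof of Theorem 1, part 1

Add an outcome with index $0$, variance $\tau_0\sim\nu$, and off-diagonal row $x\in\mathbb R^q$ drawn from the same prior. The enlarged model satisfies (P1)–(P3), so by exchangeability (A4) applies to its diagonal entry $D_0$. Let $\Sigma$ be the covariance of the original model, which is independent of $x$. Let $\Sigma^+$ be the covariance of outcomes $1,\dots,q$ in the enlarged model. Block inversion gives
$$\tau_0D_0^2-D_0=x^\top\Sigma^+x.$$

Fix a small $\delta>0$. Condition on the event that $x$ has exactly two slab entries, at positions $i<j$, both with magnitude in $[\delta/2,\delta]$. The probability of this event has a positive limit. Given the event, $(i,j)$ is a uniform pair independent of $\Sigma$.

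The spike part $x'$ of $x$ satisfies $\mathbb E[x'^\top\Sigma x']\le2\bar\tau q/\xi_0^2\to0$. Therefore
$$x^\top\Sigma x=x_i^2\tau_i+x_j^2\tau_j+2x_ix_j\sigma_{ij}+o_P(1).$$
If $x$ were zero, the enlarged covariance would be block diagonal with blocks $\tau_0$ and $\Sigma$. Relative to that matrix, inserting $x$ is a perturbation of norm $(2\tau_0x^\top\Sigma x)^{1/2}=O(\delta)+o_P(1)$. Lemma A1 now gives
$$\tau_0D_0^2-D_0=x_i^2\tau_i+x_j^2\tau_j+2x_ix_j\sigma_{ij}+O(\delta^3)+o_P(1).$$

Reverse the sign of $x_j$. This preserves the conditional law, the unsigned graph, and $\Sigma$. By (A4) and the tightness of $D_0$, the left side changes by $o_P(1)$. Subtracting the two identities yields $|\sigma_{ij}|\le O(\delta)+o_P(1)$.

Since $\delta$ is arbitrary, $\mathbb E[\sigma_{12}^2]\to0$. Thus $\mathbb E[\lambda_1^2]\le\mathbb E\|\Sigma\|_F^2=o(q^2)$. ∎

### A.5 Proof of Theorem 1, part 2

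We first bound the average response from above.

**Lemma A4 (Response to a weak edge).** $\limsup_q\mathbb E[\chi_{12}]\le\mu^2-c^2$.

*Proof.* Let $W$ consist of the slab entries of magnitude at most $\delta$, and put $m=\lim_q(q-1)\mathbb E[W_{12}^2]>0$. For $t>0$, let $\hat\Omega=\Omega(A+tW,v^{(q)})$, with diagonal $\hat D$ and inverse $\hat\Sigma$. The inequality $\operatorname{tr}\{(\hat\Omega-\Omega)(\Sigma-\hat\Sigma)\}\ge0$ reads
$$-t\operatorname{tr}(W\Sigma)\le\sum_k(\hat D_k-D_k)(\tau_k-v_k^{(q)})-t\operatorname{tr}(W\hat\Sigma).$$
The function $\psi(b)$ is 1-Lipschitz in $b^2$. Averaging over the signs only, Lemma 2 therefore gives
$$\mathbb E_\pm[\hat D_k]\le h_k(v^{(q)})+(2t+t^2)\sum_lW_{kl}^2v_l^{(q)},\qquad\mathbb E_\pm[-W_{kl}\hat\sigma_{kl}]\le(1+t)W_{kl}^2v_k^{(q)}v_l^{(q)}.$$
Proposition 1 and uniform integrability give $\mathbb E|h_o(v^{(q)})-D_o|\to0$.

Divide by $tq$, take expectations, and let $q\to\infty$ and then $t\downarrow0$. Write $y=\tau-v$, and let $\sum'$ run over the neighbors $l$ of $o$ with $a_{ol}\le\delta$. We obtain
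$$\limsup_q\,(q-1)\mathbb E[-W_{12}\sigma_{12}]\le\mathbb E{\sum}'a_{ol}^2(2y_ov_l+v_ov_l)=m\mu^2-\mathbb E{\sum}'a_{ol}^2y_oy_l.\tag{A6}$$
The equality uses mass transport to replace $2y_ov_l$ by $y_ov_l+v_oy_l$.

It remains to evaluate both sides. A superscript $\circ$ denotes a quantity computed after setting $A_{12}=0$. Such quantities are independent of $W_{12}$. Also $A_{12}\to0$ in probability, so by Lemma A1 setting it to zero changes $\chi_{12}$ and $C^\epsilon_{kk}$ by $o(1)$ in $L^1$.

On the event $W_{12}\ne0$, Lemma A1 gives
$$\sigma_{12}=\sigma_{12}^\circ-W_{12}\{\chi_{12}^\circ+O(\delta)\},\qquad C^\epsilon_{11}C^\epsilon_{22}=C^{\epsilon\circ}_{11}C^{\epsilon\circ}_{22}+O(\delta).$$
Because $W_{12}$ is symmetric, the left side of (A6) equals $m\{\limsup_q\mathbb E[\chi_{12}]+O(\delta)\}$.

Exchangeability and (A5) give $\mathbb E[C^\epsilon_{11}C^\epsilon_{22}]\to c_\epsilon^2$. By part 3 of Lemma A3,
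$$\mathbb E{\sum}'a_{ol}^2y_oy_l=\lim_{\epsilon\downarrow0}\lim_q\,(q-1)\mathbb E[W_{12}^2C^\epsilon_{11}C^\epsilon_{22}]=m\{c^2+O(\delta)\}.$$
Dividing (A6) by $m$ and letting $\delta\downarrow0$ proves the lemma. ∎

We now prove part 2 of the theorem.

**Upper bound.** Since $\Sigma\preceq C^\epsilon+I/\epsilon$, we have $L_q(r)\le q^{-1}\operatorname{tr}C^\epsilon+r/(\epsilon q)$. By (A5), $L_q(r_q)\le c+o_P(1)$ whenever $r_q=o(q)$.

**Lower bound.** It suffices to take $r=\lceil\alpha\sqrt q\rceil$ with $\alpha>0$ fixed. Fix $\epsilon,t\in(0,1]$ and $M\ge1$, and abbreviate $G=G^\epsilon$ and $C=C^\epsilon$. These matrices share their eigenvectors with $\Sigma$, and the eigenvalues of $C$ increase with those of $\Sigma$. Let $Q$ be $C$ with its $r$ largest eigenvalues replaced by zero. Then
$$\|Q\|\le\bar\tau\sqrt q/\alpha,\qquad Q_{kk}\le\bar\tau,\qquad q^{-1}\operatorname{tr}Q\ge q^{-1}\operatorname{tr}C-L_q(r).\tag{A7}$$

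On symmetric matrices with the Frobenius inner product, define $\mathcal K_P(X)=PXP$. If $P$ has eigenvalues $p_i$, then $\mathcal K_P$ has eigenvalues $p_ip_j$ for $i\le j$. Set
$$\mathcal L=\mathcal K_\Sigma-\mathcal K_C,\qquad\mathcal M=\mathcal L+t\mathcal K_Q.$$
These operators are simultaneously diagonalizable. Comparing eigenvalues gives
$$\mathcal K_G\preceq\mathcal L\preceq\mathcal M\preceq\mathcal K_\Sigma,\qquad\|\mathcal L\|\le2\lambda_1/\epsilon,$$
$$2\operatorname{tr}\mathcal M\ge(\operatorname{tr}\Sigma)^2-(\operatorname{tr}C)^2+t(\operatorname{tr}Q)^2.$$

Let $U=\{k:D_k+s_k\le M\}$. Choose a basis $\Lambda_1,\dots,\Lambda_q$ of the diagonal matrices that is orthonormal for $\langle\cdot,\mathcal M\,\cdot\rangle$ and whose first $|U|$ members are supported on $U$. For every symmetric $X$,
$$\min_\Lambda\|X+\Lambda\|_\Sigma^2\ \ge\ \min_\Lambda\langle X+\Lambda,\mathcal M(X+\Lambda)\rangle=\langle X,\mathcal MX\rangle-\sum_j\langle X,\mathcal M\Lambda_j\rangle^2.$$
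Sum over the orthonormal basis formed by the matrices $E_{kl}/\sqrt2$ and $e_ke_k^\top$. By (A1),
$$\sum_{k<l}\chi_{kl}\ \ge\ \operatorname{tr}\mathcal M-2\sum_j\|\mathcal L\Lambda_j\|_F^2-2t^2\sum_j\|Q\Lambda_jQ\|_F^2.\tag{A8}$$

Since $\mathcal L\preceq\mathcal M$ and $t\mathcal K_Q\preceq\mathcal M$, every $j$ satisfies
$$\|\mathcal L\Lambda_j\|_F^2\le2\lambda_1/\epsilon,\qquad t^2\|Q\Lambda_jQ\|_F^2\le t\|Q\|^2.$$
We use the second bound only for $j>|U|$.

For the other indices, work on the event $\|N\|\le1$, where $G\succeq(M+2)^{-1}I_U$. Every diagonal $\Lambda$ supported on $U$ then satisfies $\langle\Lambda,\mathcal M\Lambda\rangle\ge(M+2)^{-2}\|\Lambda\|_F^2$. Viewing the $\Lambda_j$ as vectors, $\sum_{j\le|U|}\Lambda_j\Lambda_j^\top$ is the inverse of the matrix of this quadratic form, so it is at most $(M+2)^2I$. Hence
$$\sum_{j\le|U|}\|Q\Lambda_jQ\|_F^2\le(M+2)^2\sum_k\{(Q^2)_{kk}\}^2\le(M+2)^2q\bar\tau^2\|Q\|^2.$$

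Multiply (A8) by $2/q^2$ and take expectations. We use (A5), (A7), part 1 of the theorem, and the bound $\mathbb E|U^c|\le q\,\mathbb E[D_o+s_o]/M$. The event $\|N\|>1$ is negligible because $\chi_{kl}\ge0$. With Lemma A4, we obtain
$$\mu^2-c^2\ \ge\ \mu^2-c_\epsilon^2+t\limsup_q\mathbb E\big[\{c-L_q(r)\}_+^2\big]-\frac K{\alpha^2}\Big(t^2M^2+\frac tM\Big),$$
where $K$ does not depend on $\epsilon$, $t$ or $M$. Let $\epsilon\downarrow0$ and divide by $t$. Then let $t\downarrow0$ and finally $M\to\infty$. This shows that $L_q(r)\ge c-o_P(1)$.

Letting $\alpha\downarrow0$ slowly gives a sequence $r_q=o(\sqrt q)$ with $L_q(r_q)\to c$. The last claim of the theorem follows from $\lambda_1\ge qL_q(r_q)/r_q$. ∎

### A.6 Proof of Theorem 2

Given a positive field $w$, retain each edge of $T$ independently with probability $\rho(a_{kl}\sqrt{w_kw_l})^2$. Let $p(w)$ be the conditional probability, given $T$, that the cluster of $o$ is infinite.

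For $j\ne o$, let $j^-$ be its parent and let $\rho_j$ be the value of $\rho$ on the edge between them. Let $\Pi_j$ be the product of these values along the path from $o$ to $j$, with $\Pi_o=1$. Substituting $u_j=\sqrt{w_ow_j}\,\Pi_jf_j$ into (2) gives
$$\frac{\gamma_o(h(w))}{w_o}=\sup_f\Big\{2f_o-f_o^2-\sum_{j\ne o}\frac{\Pi_j^2}{1-\rho_j^2}(f_j-f_{j^-})^2\Big\}=\frac1{1+\mathcal C}.$$
By Dirichlet's principle, $\mathcal C$ is the effective conductance from $o$ to infinity for the edge conductances $\Pi_j^2/(1-\rho_j^2)$.

Here $\Pi_j^2$ is the probability that $j$ is connected to $o$, and $\rho_j^2$ is the retention probability of the last edge. For independent percolation on a tree with exactly these conductances, Lyons (1992) proves that the survival probability lies between $\mathcal C/(1+\mathcal C)$ and $2\mathcal C/(1+\mathcal C)$. Therefore
$$\tfrac12p(w)\le1-\gamma_o(h(w))/w_o\le p(w).\tag{A9}$$

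**The threshold.** Part 2 of Lemma A3 gives $h(v)\le h(\tau)$, so $v\ge\gamma(h(\tau))$. By (A9),
$$\tau_o-v_o\le\tau_o\,p(\tau).$$
Admissibility and (A9) also give $p(v)=0$. Hence $c=0$ if and only if $p(\tau)=0$ almost surely.

After averaging over $T$, the cluster for $w=\tau$ is the multi-type Poisson branching process with the bounded kernel (4). It survives with positive probability if and only if the operator norm $\kappa$ exceeds one (Bollobás et al., 2007, Theorem 6.1). When $\nu=\delta_1$, its survival probability is $\zeta$, so $c\le\zeta$. As $\kappa\downarrow1$, we have $\zeta\sim2(\kappa-1)$.

**The matching lower bound.** Let $\nu=\delta_1$ and $y=1-v$. Call an edge open if it is retained for $w\equiv1$. Let $J$ count the edges at $o$ that begin an infinite open path, so that $J\sim\mathrm{Poisson}(\kappa\zeta)$. Put $V=\mathbb E[J\mid T]$, and note that $y_o\le p(1)\le V$.

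Let $\mathcal B$ be the union of all doubly infinite open paths. The degree of $o$ in $\mathcal B$ is $J\,\mathbb 1(J\ge2)\le J(J-1)$.

Thin the open edges further to obtain the percolation for $w=v$. By the concavity of $\rho$ on $[0,\infty)$, an open edge $\{k,l\}$ is deleted with probability at most $1-v_kv_l\le y_k+y_l$. Because $p(v)=0$, the thinning breaks $\mathcal B$ into finite trees. Finite trees have average degree below two. By mass transport, the expected number of deleted edges of $\mathcal B$ at $o$ is therefore at least $\mathbb E(J-2)_+$.

Given $T$, the variable $J$ is a sum of independent indicators, so $\mathbb E[J(J-1)\mid T]\le V^2$. Another use of mass transport, followed by the Cauchy–Schwarz inequality, gives
$$\mathbb E(J-2)_+\le2\,\mathbb E[y_oJ(J-1)]\le2\,\mathbb E[y_oV^2]\le2\big(c\,\mathbb E[V^5]\big)^{1/2}.\tag{A10}$$

The variable $V$ is a sum of $\mathrm{Poisson}(d)$ independent copies of $\rho(a)^2p(1)$, where $a$ and $p(1)$ are independent. It has finite moments, and for $j\ge2$ its $j$th cumulant is
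$$d\,\mathbb E[\rho(a)^{2j}]\,\mathbb E[p(1)^j]\le d\,\mathbb E[\rho(a)^4]\,\mathbb E[V^j].$$
Since $d_*\mathbb E[\rho(a)^4]<d_*\mathbb E[\rho(a)^2]=1$, the factor $d\,\mathbb E[\rho(a)^4]$ stays below a constant less than one for $d$ near $d_*$.

The $j$th moment equals the $j$th cumulant plus products of lower cumulants whose orders sum to $j$. Induction from $\mathbb E[V]=\kappa\zeta$ thus gives $\mathbb E[V^j]\lesssim\zeta^j$ for each fixed $j$. The left side of (A10) is at least $\mathbb P(J=3)\gtrsim\zeta^3$. We conclude that $c\gtrsim\zeta$. ∎

### A.7 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* If $\eta\sim\mathrm{Beta}(1,q)$, then $q\eta$ converges in distribution to $d\sim\mathrm{Exponential}(1)$. Couple these variables so that the convergence is almost sure, and apply Theorems 1 and 2 conditionally. The limit is positive exactly when $d>d_*$, which has probability $e^{-d_*}$. ∎

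*Proof of Corollary 2.* By Sheppard's formula, the observed correlations are $(2/\pi)\arcsin\sigma_{kl}$. The power series of $(2/\pi)\arcsin$ has non-negative coefficients summing to one, and its linear coefficient is $2/\pi$. By the Schur product theorem, the observed correlation matrix dominates $(2/\pi)\Sigma$. This gives the lower bound.

The same series shows that the observed matrix equals $\Sigma\circ\Gamma$ for some correlation matrix $\Gamma$. If $P$ is an orthogonal projection of rank $r$, then $0\preceq P\circ\Gamma\preceq I$ and $\operatorname{tr}(P\circ\Gamma)=r$. Hence
$$\operatorname{tr}\{P(\Sigma\circ\Gamma)\}=\operatorname{tr}\{(P\circ\Gamma)\Sigma\}\le\sum_{i\le r}\lambda_i.$$
Maximizing over $P$ gives the upper bound. ∎
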